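# Locally Covert Learning of Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A locally covert learner spreads its queries over $k$ servers so that no server sees more than it could have obtained from random examples. Holmgren and Jawale showed that two servers are enough to learn noisy linear functions on $\mathbb F_2^n$. We ask how many are needed for polynomials of degree $d$.

We show that $k_d=\lceil (2^{d+1}-1)/(d+1)\rceil$ servers suffice. With this many, any membership-query algorithm that agnostically learns degree-$d$ polynomials to constant accuracy can be made perfectly covert. In particular, there is a three-server quadratic Goldreich-Levin algorithm. The number $k_d$ is exactly optimal for decoding from $o(n/\log n)$ answers: with one server fewer, no such algorithm can reliably evaluate a noisy polynomial at even one point of its own choosing. For quadratics and $t$ colluding servers, the corresponding number is exactly $2t+1$.

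The lower bound rests on a sharp inequality for the dimension of the space of degree-$d$ functions on a subset of $\mathbb F_2^n$. It improves the factor $d$ given by Kneser's theorem for codes to $(2^{d+1}-2)/(d+1)$.

## 1 Introduction

At ITC 2023, Holmgren and Jawale [HJ23] studied a learner that divides its experiments among several laboratories. The combined results should reveal an unknown function $f$, while the records of any one laboratory should be worth no more than randomly chosen experiments. They showed that two laboratories suffice to find all the linear structure in $f$. Laboratories that can be trusted not to collude are hard to come by, which suggests the following question:

> *How many non-colluding servers does it take to covertly find structure of degree $d$?*

One might expect the answer $d+1$. Over a field with at least $d+2$ elements, the value of a degree-$d$ polynomial at $z$ is determined by $d+1$ other points on a random line through $z$, and each server can be given one of them [BF90].

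Over $\mathbb F_2$, lines are replaced by $(d+1)$-dimensional cubes, on which every such polynomial sums to zero [AKKLR05]. If we only wish to hide $z$, then $d+1$ servers are again enough. We write $z$ as a random sum $a_1+\dots+a_{d+1}$ and send each proper subsum to a server $i$ such that the subsum omits $a_i$.

These queries are not covert, however. Each server receives points that satisfy short linear relations, and random examples satisfy none. A covert learner needs a query set that has many relations of degree $d$, yet splits into a few parts with no relations of degree one. The issue is whether some large and intricate set does this more economically than a cube.

**Previous Work.** Three lines of work are closest to ours.

1. Covert learning originates with Ishai, Kushilevitz, Ostrovsky and Sahai [IKOS19], who gave a two-server algorithm for juntas, and Canetti and Karchmer [CK21], who gave a computationally covert one-server algorithm for decision trees. Holmgren and Jawale [HJ23] found all heavy Fourier coefficients using $t+1$ servers, of which any $t$ may collude. These algorithms exploit linear Fourier structure or sparsity. We know of no earlier problem shown to need more than $t+1$ servers in this model.

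2. Without covertness, quadratic Goldreich-Levin algorithms were introduced by Tulsiani and Wolf [TW14] and made nearly optimal by Briët and Castro-Silva [BC25]. Quadratic functions have also been learned covertly in a different model, with quantum oracles [ACKM25].

3. Kneser's theorem for codes [MZ15] bounds the growth of products of function spaces over any field. In our argument it would show only that more than $d$ servers are needed. Ward [War92] and Liu [Liu06] proved rate bounds, exponential in $d$, for binary codes whose weights are divisible by $2^d$. Our query sets need not have such a divisibility property (see [NH22] for examples with $d=3$).

### 1.1 Our Contributions

Throughout, let
$$\kappa_d=\frac{2^{d+1}-2}{d+1},\qquad k_d=\left\lceil\frac{2^{d+1}-1}{d+1}\right\rceil .$$
Thus $k_d$ is the least integer greater than $\kappa_d$.

With $k_d$ servers, a polynomial with random noise can be covertly decoded at any point, with error probability exponentially small in the number of queries (Corollary 4.2). For an *arbitrary* Boolean function $f$, the same servers can covertly emulate a membership oracle for a function close to $f$ in the Gowers norm $U^{d+1}$ (Theorem 5.1). Every agnostic learner for degree-$d$ polynomials therefore has a covert version. For fixed $d$ and accuracy $\epsilon$ the query overhead is a constant, though one that is exponential in $\mathsf{poly}(1/\epsilon)$.

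Our main result is a matching lower bound (Theorem 7.2). Suppose that $t$ of $k$ servers may collude, that $k/t\le\kappa_d$, and that the noise rate is $\eta$. Then an algorithm that reads $o(n/\log n)$ answers cannot produce a single labeled example whose error probability is appreciably below $\eta^{k/t}$. If the point is specified in advance, the algorithm can do no better than guess, even without noise. This holds for adaptive, computationally unbounded algorithms, and for statistical covertness.

The bound is tight for all $d$ when $t=1$. It is tight for all $t$ when $d=1$, by [HJ23], and when $d=2$, by Appendix A. We also determine the number of servers needed merely to *test* for degree $d\ge2$, which is $\lceil 2^{d+1}/(d+2)\rceil$.

| degree $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| servers needed to decode | 3 | 4 | 7 | 11 | 19 | 32 |
| servers needed to test | 2 | 4 | 6 | 10 | 16 | 29 |

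We do not rule out polynomial-time learners that use fewer servers and process $\Omega(n/\log n)$ answers jointly. Polynomially many random examples already determine the polynomial, so an unconditional result of that kind would imply $\mathsf P\ne\mathsf{NP}$. We also leave open the exact number of servers when $d\ge3$ and $t\ge2$.

## 2 Locally Covert Learning

We use the model of [HJ23]. An algorithm $\mathcal L$ has $k$ oracles, or *servers*, all computing the same function $f:\mathbb F_2^n\to\{-1,1\}$. The *view* of a set $S\subseteq[k]$ lists, for each server in $S$, the queries it received and the answers it gave.

**Definition 2.1** (Local Covertness). *Let $1\le t\le k$. The algorithm $\mathcal L$ is $t$-out-of-$k$ covert with error $\beta$ if there is an efficient simulator with the following property. For every $f$ and every $S$ with $|S|\le t$, the simulator, given $S$, the public parameters, and independent uniform examples $(x,f(x))$, produces an output within statistical distance $\beta$ of the view of $S$. If $\beta=0$, the covertness is* perfect.

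For the lower bound we distinguish sending a query from *reading* its answer. An algorithm that reads $w$ answers may send any number of queries, but its behavior depends only on its coins and on at most $w$ adaptively selected answers.

## 3 Polynomial Preliminaries

"Degree $d$" always means degree at most $d$ over $\mathbb F_2$, and we write $D=d+1$. The *$\eta$-noisy version* of a polynomial $P$ is obtained from $(-1)^P$ by negating each value independently with probability $\eta$. Repeating a query does not resample the noise.

For $a=(a_1,\dots,a_D)\in(\mathbb F_2^n)^D$ and $\omega\in\mathbb F_2^D$, put $\omega\cdot a=\sum_i\omega_ia_i$. Every $P$ of degree $d$ satisfies
$$P(z)=\sum_{\omega\ne0}P(z+\omega\cdot a). \tag{1}$$

**Fact 3.1** (Gowers Norms; see [HHL19]). *The formula*
$$\|h\|_{U^D}^{2^D}=\mathop{\mathbb E}_{z,a}\prod_{\omega\in\mathbb F_2^D}h(z+\omega\cdot a)$$
*defines a norm on functions $h:\mathbb F_2^n\to\mathbb R$. For every $P$ of degree $d$, we have $|\mathbb E[h\cdot(-1)^P]|\le\|h\|_{U^D}$.*

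For nonempty $Y\subseteq\mathbb F_2^n$, let $\mathcal P_d(Y)\subseteq\mathbb F_2^Y$ be the space of restrictions to $Y$ of degree-$d$ polynomials, and let $\rho_d(Y)$ be its dimension. Let $\dim Y=\rho_1(Y)-1$ be the dimension of the affine span of $Y$.

**Definition 3.2.** *A set $B\subseteq Y$ is a* separator *if $1_B\cdot\mathcal P_d(Y)\subseteq\mathcal P_d(Y)$. The set $Y$ is* $d$-connected *if its only separators are $\emptyset$ and $Y$.*

Separators are closed under complement and intersection, so the minimal nonempty ones partition $Y$. We call these the *components* of $Y$. If $B$ is a component, then every function in $\mathcal P_d(B)$, extended by zero, lies in $\mathcal P_d(Y)$. It follows that a separator of $B$ is a separator of $Y$, so components are $d$-connected.

Let $K$ be a field. For subspaces $V,W\subseteq K^Y$, write $VW$ for the span of all pointwise products, and let $\operatorname{Stab}(W)=\{g\in K^Y:gW\subseteq W\}$.

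**Theorem 3.3** (Kneser's Theorem for Codes [MZ15]). *For any field $K$ and nonzero subspaces $V,W\subseteq K^Y$,*
$$\dim VW\ge\dim V+\dim W-\dim\operatorname{Stab}(VW).$$

## 4 Covertly Querying Cubes

A *cube query at $z$* draws a fresh uniform $a\in(\mathbb F_2^n)^D$ and obtains $f(z+\omega\cdot a)$ for all $\omega\ne0$. It does not ask for $f(z)$.

**Proposition 4.1.** *Any fixed number of cube queries, at adaptively chosen points, can be made with perfect 1-out-of-$k_d$ covertness.*

*Proof.* Identify $\mathbb F_2^D$ with the field of order $2^D$, and let $\theta$ generate its multiplicative group. Any $D$ consecutive powers of $\theta$ are linearly independent. Cutting the list $1,\theta,\dots,\theta^{2^D-2}$ into runs of length at most $D$ therefore partitions the nonzero vectors into $k_d$ independent sets.

Send $z+\omega\cdot a$ to the server whose set contains $\omega$. Conditioned on $z$ and the entire past, the points sent to any one server are independent and uniform. That server's view is thus a fixed number of random examples. □

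**Corollary 4.2.** *There is a perfectly 1-out-of-$k_d$ covert algorithm that takes*

- *a point $z\in\mathbb F_2^n$,*
- *a number of repetitions $m$, and*
- *oracles for the $\eta$-noisy version of a degree-$d$ polynomial $P$, where $\eta<1/2$,*

*makes fewer than $2^Dm$ queries, and outputs $P(z)$ except with probability $e^{-\Omega_{d,\eta}(m)}+4^Dm^22^{-n}$.*

*Proof.* Make $m$ cube queries at $z$, multiply the answers within each, and take a majority vote. All queried points are distinct except with probability $4^Dm^22^{-n}$. When they are distinct, the votes are independent, and by (1) each has mean $(-1)^{P(z)}(1-2\eta)^{2^D-1}$. Apply Hoeffding's inequality. □

The values at points of Hamming weight at most $d$ determine $P$. So for fixed $d$ and $\eta$, the whole polynomial can be learned covertly with $O(n^d\log n)$ queries.

**Proposition 4.3.** *With $\lceil2^D/(D+1)\rceil$ non-colluding servers and $O_d(1/\epsilon^2)$ queries, a perfectly covert algorithm can estimate $\|f\|_{U^D}^{2^D}$ to within $\epsilon$, with probability at least $0.9$.*

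*Proof.* By Edmonds' theorem [Edm65], a matroid splits into $k$ independent sets if every subset has size at most $k$ times its rank. A subset of $\mathbb F_2^D$ with affine rank $r+1$ has at most $2^r$ points, and $2^r/(r+1)\le2^D/(D+1)$. Hence $\mathbb F_2^D$ splits into $\lceil2^D/(D+1)\rceil$ affinely independent sets.

For uniform $z$ and $a$, the points $z+\omega\cdot a$ indexed by any one of these sets are independent and uniform. Assign one set to each server, and average the product in Fact 3.1 over independent trials. □

This quantity is $1$ for a degree-$d$ polynomial and is $o(1)$ with high probability for a random function. So it distinguishes the two.

## 5 Goldreich-Levin Theorems in Higher Degree

For a general $f$, the product of the answers to a cube query need not correlate with the same polynomials as $f$. We remedy this with the energy-decrement iteration used to prove weak regularity lemmas (see [TTV09]). The iterates can be evaluated at any point using only cube queries.

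**Theorem 5.1** (Covert Membership Oracle). *For every $d\ge1$, there is an algorithm that takes*

- *an accuracy parameter $0<\epsilon<1$,*
- *an integer $n\ge D+2^D\log_2(4/\epsilon)$,*
- *a query budget $q$, and*
- *$k_d$ oracles for a function $f:\mathbb F_2^n\to\{-1,1\}$,*

*and answers $q$ adaptive membership queries to a random function $G:\mathbb F_2^n\to\{-1,1\}$. The distribution of $G$ does not depend on those queries, and*
$$\mathbb E\,\|f-G\|_{U^D}\le\epsilon .$$
*The algorithm makes $O_{d,\epsilon}(q)$ queries and runs in time $O_{d,\epsilon}(1)\cdot\mathsf{poly}(n,q)$. Moreover, it is perfectly 1-out-of-$k_d$ covert with public parameters $(n,q,\epsilon)$.*

*Proof.* Let $J=\lceil(4/\epsilon)^{2^D}\rceil$ and $T=J^2$. For every $0\le i<T$ and every $z$, let $a_{i,z}\in(\mathbb F_2^n)^D$ be independent and uniform. Starting from $g_0=0$, define
$$h_i=\frac{f-g_i}2,\qquad \phi_i(z)=\prod_{\omega\ne0}h_i(z+\omega\cdot a_{i,z}),\qquad g_{i+1}=\operatorname{clip}\Big(g_i+\frac{\phi_i}J\Big),$$
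where clip returns the nearest point of $[-1,1]$. Choose $I$ uniformly from $\{0,\dots,T-1\}$. Let the values $G(z)$ be independent signs with means $g_I(z)$.

*Accuracy.* Put $\Delta_i=\mathbb E[(f(z)-g_i(z))^2]$, averaging over $z$ and all the randomness. Clipping cannot increase the distance to $f(z)$, and $|\phi_i|\le1$. Since $a_{i,z}$ is independent of $h_i$,
$$\Delta_{i+1}\le\mathbb E\big[(2h_i(z)-\phi_i(z)/J)^2\big]\le\Delta_i-\frac4J\,\mathbb E\|h_i\|_{U^D}^{2^D}+\frac1{J^2}.$$
Summing over $i$ and using $\Delta_0=1$ gives $\mathbb E\|h_I\|_{U^D}^{2^D}\le1/(2J)$. By Jensen's inequality, $\mathbb E\|f-g_I\|_{U^D}\le\epsilon/2$.

Given $g_I$, the values of $G-g_I$ are independent, have mean zero, and are at most $2$ in absolute value. Only cubes with linearly dependent directions contribute to $\mathbb E\|G-g_I\|_{U^D}^{2^D}$, which is therefore at most $2^{2^D}2^{D-n}$. Thus $\mathbb E\|G-g_I\|_{U^D}\le\epsilon/2$, and the triangle inequality gives the stated bound.

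*Implementation.* Sample each random choice when it is first needed, and store every computed value. To evaluate $g_{i+1}(z)$ for the first time, make one cube query at $z$, whose directions serve as $a_{i,z}$. Then recursively evaluate $g_i$ at all $2^D$ vertices of that cube. The value $f(z)$ is not needed for this step.

One evaluation of $G$ costs at most $2^{DT}$ cube queries. Pad the execution with dummy cube queries so that their total number is exactly $q2^{DT}$. Covertness now follows from Proposition 4.1. □

An *$\epsilon$-agnostic learner* for degree $d$ outputs a degree-$d$ polynomial $P$ for which $|\mathbb E[f\cdot(-1)^P]|$ is within $\epsilon$ of the maximum possible.

**Corollary 5.2.** *Fix $d$ and $\epsilon$. Suppose there is a polynomial-time $\epsilon$-agnostic learner for degree $d$ that makes $q$ membership queries and succeeds with probability $0.9$. Then there is a polynomial-time, perfectly 1-out-of-$k_d$ covert, $3\epsilon$-agnostic learner that makes $O(q)$ queries and succeeds with probability $0.8$.*

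*In particular, quadratics can be agnostically learned to any constant accuracy with three servers, $O(n^2\log n)$ queries, polynomial time, and perfect covertness.*

*Proof.* Run the learner on the oracle of Theorem 5.1 with accuracy $\epsilon/10$. By Markov's inequality, $\|f-G\|_{U^D}\le\epsilon$ with probability at least $0.9$. In that case Fact 3.1 shows that the correlations of any degree-$d$ polynomial with $f$ and with $G$ differ by at most $\epsilon$. For the finitely many $n$ that Theorem 5.1 excludes, random examples reveal the entire truth table.

For $d=2$, Briët and Castro-Silva [BC25, Theorem 1.1] give an $\epsilon$-agnostic learner with any constant success probability below $1$, using $O_\epsilon(n^2\log n)$ queries and time $O_\epsilon(n^3)$. □

## 6 Counting Polynomials on Connected Sets

We now show that no configuration of points is more economical than a cube.

**Theorem 6.1.** *For $d\ge1$, every $d$-connected set $Y\subseteq\mathbb F_2^n$ satisfies*
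$$\rho_d(Y)\ge1+\kappa_d\dim Y .$$

Equality holds for a $D$-dimensional subspace, and more generally for the union of any number of independent $D$-dimensional subspaces.

The proof studies the powers of one generic affine function $\ell$. Since $\ell^2,\ell^4,\dots$ are again affine, exponentially many powers of $\ell$ have degree at most $d$. Two of the steps adapt classical ideas. Claim 6.3 uses a form of Castelnuovo's pencil trick. Claim 6.4 differentiates a generic linear relation, as in the theory of matrix spaces of bounded rank [Fla62].

*Proof.* The case $d=1$ is the definition of $\dim Y$. Assume $d\ge2$, and put
$$s=2^{d-1},\qquad \nu=\frac{\rho_d(Y)-1}{4s-2}.$$
We must show that $\dim Y\le(d+1)\nu$.

Let $K=\mathbb F_2(u_0,\dots,u_n)$ be a field of rational functions. From now on, subspaces and their dimensions are over $K$, inside $K^Y$. Write $x_0=1$, and let $x_1,\dots,x_n$ be the coordinate functions. Their span $C$ has dimension $\dim Y+1$. The span $\mathcal P$ of $\mathcal P_d(Y)$ has dimension $\rho_d(Y)$. Define
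$$\ell=\sum_{j=0}^nu_jx_j,\qquad L_a=\operatorname{span}(1,\ell,\dots,\ell^a),\qquad V_a=CL_a,\qquad R_a=\{g\in K^Y:gC\subseteq V_a\}.$$
The definitions give $L_a\subseteq R_a$ and $R_aR_b\subseteq R_{a+b}$.

Since $x_j^2=x_j$, we have $\ell^{2^b}=\sum_ju_j^{2^b}x_j\in C$ for every $b\ge0$. An integer between $0$ and $2^d-2$ has at most $d-1$ ones in binary, so
$$V_{2s-2}\subseteq\mathcal P. \tag{2}$$

**Claim 6.2.** *If $W$ is a subspace with $\ell^{2s-1}\in W\subseteq\mathcal P$, then $\operatorname{Stab}(W)$ consists of the constant functions.*

*Proof.* Let $g\in\operatorname{Stab}(W)$, and let $B$ be a nonempty level set of $g$. The function $1_B$ is a polynomial in $g$, so it too stabilizes $W$. Hence $\mathcal P$ contains
$$1_B\,\ell^{2s-1}=1_B\prod_{b=0}^{d-1}\ell^{2^b}=\sum_{j_0,\dots,j_{d-1}}\Big(\prod_{b=0}^{d-1}u_{j_b}^{2^b}\Big)\,1_B\,x_{j_0}\cdots x_{j_{d-1}}.$$
Distinct tuples $(j_0,\dots,j_{d-1})$ give distinct monomials in $u$, by uniqueness of binary expansions.

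Take any functional on $\mathbb F_2^Y$ that annihilates $\mathcal P_d(Y)$, extend it $K$-linearly, and apply it to this identity. Comparing coefficients shows that it annihilates each $1_Bx_{j_0}\cdots x_{j_{d-1}}$. All these functions therefore lie in $\mathcal P_d(Y)$. So $B$ is a separator, and $B=Y$. □

Combining Claim 6.2 with Theorem 3.3, we find that for every subspace $X$,
$$\ell^{2s-1}\in XX\subseteq\mathcal P\quad\Longrightarrow\quad\dim X-1\le\frac{\rho_d(Y)-1}2=(2s-1)\nu. \tag{3}$$

**Claim 6.3.** *If $1\le e\le s/2-1$, then $\dim R_e-1\le e\nu$.*

*Proof.* We first show that for $1\le a\le2s-2$, every subspace $X\subseteq R_a$ satisfies
$$\frac{\dim(XL_1)-1}{a+1}\ge\frac{\dim X-1}a. \tag{4}$$
Let $\delta=\dim(XL_1)-\dim X$, and let $X_i=\{g:gL_i\subseteq X\}$, so that $X_0=X$. The map from $X_i$ to $XL_1/X$ given by $g\mapsto\ell^{i+1}g$ has kernel $X_{i+1}$. Thus $\dim X_a\ge\dim X-a\delta$.

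If $g\in X_a$, then $gV_a=gL_aC\subseteq R_aC\subseteq V_a$. Multiplying by $L_{2s-2-a}$ shows that $g$ stabilizes $V_{2s-2}$. That space contains $\ell^{2s-1}$, so $g$ is constant by (2) and Claim 6.2. Hence $a\delta\ge\dim X-1$, which is (4).

Apply (4) successively to $R_eL_{a-e}\subseteq R_a$ for $a=e,\dots,2s-2$. The space $Z=R_eL_{2s-1-e}$ then satisfies
$$\dim Z-1\ge\frac{2s-1}e(\dim R_e-1).$$

It remains to check that (3) applies to $Z$. Since $Z\supseteq L_{2s-1}$, we have $\ell^{2s-1}\in ZZ$. Also $ZZ\subseteq R_{2e}L_{4s-2-2e}$. Because $2s-2-2e\ge s$, every exponent $0\le j\le4s-2-2e$ can be written as $j'+j''$ with $j'\in\{0,s,2s\}$ and $0\le j''\le2s-2-2e$. Then $\ell^{j'}\in C$, and so
$$R_{2e}\,\ell^j\subseteq V_{2e}\,\ell^{j''}\subseteq V_{2s-2}\subseteq\mathcal P .$$
Now (3) gives $\dim Z-1\le(2s-1)\nu$, and the claim follows. □

**Claim 6.4.** *For every $a\ge0$, we have $2\dim V_a\le\dim V_{2a+1}+\dim R_{2a+1}$.*

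*Proof.* Consider formal polynomials $\pi(y)=\sum_{i=0}^{2a+1}c_iy^i$ with coefficients $c_i\in C$, and the linear map
$$\Phi(\pi)=\big(\pi(\ell),\pi'(\ell)\big)\in K^Y\times K^Y .$$
Write $\pi(y)=\pi_0(y^2)+y\,\pi_1(y^2)$, where $\pi_0$ and $\pi_1$ have degree at most $a$. In characteristic two,
$$\Phi(\pi)=\big(\pi_0(\ell^2)+\ell\,\pi_1(\ell^2),\ \pi_1(\ell^2)\big).$$
So the rank of $\Phi$ is twice the rank of the vectors $x_j\ell^{2i}$, for $0\le j\le n$ and $0\le i\le a$. These are the entrywise squares of the vectors $x_j\ell^i$, which span $V_a$. Squaring the entries of a matrix over $K$ squares all its minors and so preserves its rank. Therefore $\operatorname{rank}\Phi=2\dim V_a$.

The first component of $\Phi$ has image $V_{2a+1}$. It now suffices to show that $\pi(\ell)=0$ implies $\pi'(\ell)\in R_{2a+1}$. Apply $\partial_j=\partial/\partial u_j$ to the identity $\pi(\ell)=0$ at each point of $Y$. Since $\partial_j\ell=x_j$ and $\partial_jC\subseteq C$, we obtain
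$$x_j\,\pi'(\ell)=\sum_i(\partial_jc_i)\,\ell^i\in V_{2a+1}.$$
This holds for $j=0,\dots,n$, so $\pi'(\ell)\,C\subseteq V_{2a+1}$. □

We can now finish the proof of the theorem. Let $v_i=\dim V_{2^i-1}-1$, so that $v_0=\dim Y$. Claims 6.3 and 6.4 give
$$2v_{i-1}\le v_i+(2^i-1)\nu\qquad(1\le i\le d-2).$$

The square of $V_{s/2-1}$ is $CCL_{s-2}$. It contains $\ell^s\cdot\ell\cdot\ell^{s-2}=\ell^{2s-1}$. It lies in $\mathcal P$, because integers up to $s-2$ have at most $d-2$ ones in binary. By (3), $v_{d-2}\le(2s-1)\nu$. Unrolling the recurrence, and using $2^{d-2}=s/2$,
$$v_0\le\frac2s(2s-1)\nu+\sum_{i=1}^{d-2}(1-2^{-i})\nu=\Big(4-\frac2s\Big)\nu+\Big(d-3+\frac2s\Big)\nu=(d+1)\nu .$$
□

## 7 The Lower Bound

Covertness does not force queries to be uniform, since a simulator may select, reorder or repeat its examples. It does rule out short linear relations.

**Lemma 7.1.** *Let $\mathcal L$ be $t$-out-of-$k$ covert with error $\beta$, with a simulator that draws at most $M\ge1$ examples. Fix $f$, a point $z_0$, an integer $w$, and a set $S$ of $t$ servers. Except with probability*
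$$3\sqrt{\beta M}+(M+1)^w2^{-n},$$
*for every set of at most $w$ distinct points $x$ sent to $S$, the vectors $x+z_0$ are linearly independent.*

*Proof.* Let $E$ be the event that the simulator outputs a point that is not among its examples. For $0<\theta\le1/2$, obtain $f'$ from $f$ by negating each value independently with probability $\theta$.

Run the simulator on $f'$, and condition on its coins and examples. If $E$ occurs, then the answer it reports at the first unseen point is wrong with probability at least $\theta$. A real view contains no wrong answers, so $\Pr_{f'}[E]\le\beta/\theta$.

The runs on $f$ and $f'$ can be coupled to agree except with probability $\theta M$. Hence $\Pr_f[E]\le\theta M+\beta/\theta$. Taking $\theta=\sqrt{\beta/M}$ gives $\Pr_f[E]\le2\sqrt{\beta M}$. (If $\beta=0$, let $\theta\to0$. If $\sqrt{\beta/M}>1/2$, the bound is trivial.)

Among $M$ uniform examples there are at most $(M+1)^w$ nonempty subsets of size at most $w$. Each satisfies $\sum(x+z_0)=0$ with probability $2^{-n}$. Passing from the simulated view to the real one costs a further $\beta\le\sqrt{\beta M}$. □

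**Theorem 7.2.** *Let $\mathcal L$ be as in Lemma 7.1, and suppose that it reads at most $w$ answers. Put*
$$\xi=k\big(3\sqrt{\beta M}+(M+1)^w2^{-n}\big).$$
*Let $P$ be a uniformly random polynomial of degree $d$, and let $f$ be its $\eta$-noisy version, where $0\le\eta\le1/2$.*

1. *If $k/t\le\kappa_d$ and $\mathcal L$ outputs a pair $(z,b)$ of its choice, then $\Pr[b\ne P(z)]\ge(1-\xi)\,\eta^{k/t}$.*
2. *If $k/t\le\kappa_d$ and $z_0$ is fixed in advance, then $\mathcal L$ outputs $P(z_0)$ with probability at most $(1+\xi)/2$.*
3. *If $d\ge2$ and $k/t<2^{d+1}/(d+2)$, then $\mathcal L$ distinguishes $f$ from a uniformly random function with advantage at most $\xi$.*

When $k$ and $M$ are polynomial in $n$, $\beta$ is negligible, and $w=o(n/\log n)$, the quantity $\xi$ is negligible.

*Proof.* In parts 1 and 3, set $z_0=0$. Let $X$ be the set of points whose answers are read, and assign each of them to one server that received it. Consider the $k$ cyclic intervals of $t$ servers. Call an execution *good* if, for each interval, the vectors $x+z_0$ with $x$ assigned to that interval are linearly independent.

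Goodness is determined by the coins and the answers read. By Lemma 7.1, it has probability at least $1-\xi$. Each server lies in exactly $t$ intervals. So in a good execution, every nonempty $Y\subseteq\mathbb F_2^n$ satisfies
$$|X\cap Y|\le\frac kt(\dim Y+1),\qquad\text{and}\qquad|X\cap Y|\le\frac kt\dim Y\ \text{ if }z_0\in Y. \tag{5}$$

*Part 1.* Fix the coins and the answers read in a good execution. This also fixes $X$, $z$ and $b$. Let $Y$ be the component of $X\cup\{z\}$ that contains $z$.

Evaluation at $z$ is a nonzero functional on $\mathcal P_d(Y)$. So there is a set $I\subseteq Y$ of size $\rho_d(Y)$, containing $z$, on which degree-$d$ polynomials take arbitrary values. Since $Y$ is a component, there is a degree-$d$ polynomial $Q$ with $Q(z)=1$ that vanishes on $I\setminus\{z\}$ and on $X\setminus Y$. By (5) and Theorem 6.1,
$$|\{x\in X:Q(x)=1\}|\le|X\cap Y|-(\rho_d(Y)-1)\le\frac kt(\dim Y+1)-\kappa_d\dim Y\le\frac kt. \tag{6}$$

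The posterior probability of a polynomial that disagrees with the answers at $e$ points of $X$ is proportional to $\eta^e(1-\eta)^{|X|-e}$. The map $P\mapsto P+Q$ is a bijection from the polynomials with $P(z)=b$ to those with $P(z)\ne b$. By (6), it multiplies posterior probabilities by at least $(\eta/(1-\eta))^{k/t}$. The conditional probability of error is therefore at least
$$\frac{\eta^{k/t}}{\eta^{k/t}+(1-\eta)^{k/t}}\ge\eta^{k/t}.$$

*Part 2.* Repeat the construction with $z=z_0$, using the second inequality in (5). The bound in (6) becomes $0$, so $Q$ vanishes on all of $X$. Adding $Q$ then preserves the posterior and flips $P(z_0)$. Thus $P(z_0)$ is uniform given any good execution.

*Part 3.* Suppose that in a good execution some component $Y$ of $X$ has at least two points, and let $r=\dim Y$. Then $\mathcal P_d(Y)\ne\mathbb F_2^Y$, since otherwise every subset would be a separator. Every function on an affine space of dimension at most $d$ has degree $d$, so $r\ge D$. Theorem 6.1 now gives
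$$|Y|\ge\rho_d(Y)+1\ge2+\kappa_dr\ge\frac{2^D}{D+1}(r+1).$$
The last inequality is an equality at $r=D$. It persists for larger $r$ because $\kappa_d\ge2^D/(D+1)$ when $d\ge2$. This contradicts (5).

So all components are single points, and $\mathcal P_d(X)=\mathbb F_2^X$. For fixed coins, each good sequence of answers therefore has probability $2^{-|X|}$, both under $f$ and under a random function. The two distributions of executions are within distance $\xi$. □

For $t=1$, parts 1 and 2 show that the $k_d$ servers of Corollary 4.2 are necessary. Part 3 does the same for Proposition 4.3.

## A Decoding Quadratics with an Honest Majority

Since $\kappa_2=2$, Theorem 7.2 says that decoding quadratics against $t$ colluding servers requires $k\ge2t+1$. We match this using the multiplication property of Shamir's secret sharing [Sha79], together with the standard expansion of a self-orthogonal code in a self-dual basis.

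**Proposition A.1.** *Let $k=2t+1$, and let $m$ be an odd integer with $2^m\ge k$. Given $z\in\mathbb F_2^n$, one can efficiently sample $m$ points for each of $k$ servers so that*

- *the points of any $t$ servers are independent and uniform, and*
- *for every quadratic $P$, the values of $P$ at all $km$ points sum to $P(z)$.*

*Proof.* Choose distinct $\alpha_1,\dots,\alpha_k\in\mathbb F_{2^m}$, and let $\mu_i$ be the square root of $\prod_{j\ne i}(\alpha_i-\alpha_j)^{-1}$. By Lagrange interpolation, $\sum_i\mu_i^2p(\alpha_i)=0$ whenever $\deg p\le k-2$.

The field $\mathbb F_{2^m}$ has a basis $b_1,\dots,b_m$ over $\mathbb F_2$ that is orthonormal for the trace form [SL80]. For such a basis, $\sum_j\operatorname{Tr}(b_jy)\operatorname{Tr}(b_jy')=\operatorname{Tr}(yy')$.

For each coordinate $c\in[n]$, draw an independent uniform polynomial $p_c$ over $\mathbb F_{2^m}$ of degree less than $t$. Server $i$ receives the points $z+y_{ij}$ for $j\in[m]$, where
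$$y_{ij}[c]=\operatorname{Tr}\big(b_j\,\mu_i\,p_c(\alpha_i)\big).$$
Any $t$ values of $p_c$ are independent and uniform, which gives the first property. For any coordinates $c$ and $c'$,
$$\sum_{i,j}y_{ij}[c]\,y_{ij}[c']=\operatorname{Tr}\Big(\sum_i\mu_i^2\,p_c(\alpha_i)\,p_{c'}(\alpha_i)\Big)=0 .$$
Taking $c=c'$ also gives $\sum_{i,j}y_{ij}[c]=0$. So every nonconstant monomial in $y$ of $P(z+y)$ sums to zero over the $y_{ij}$. The constant term contributes $km\cdot P(z)=P(z)$, since $km$ is odd. □

Use these points in place of the cube queries in Corollary 4.2. With high probability different votes use disjoint sets of points, and each vote has bias at least $(1-2\eta)^{km}$ toward the correct value. For all fixed $t$ and $\eta<1/2$, this decodes and learns $\eta$-noisy quadratics in polynomial time with perfect $t$-out-of-$(2t+1)$ covertness.
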